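# Minimax Recovery of Weak Hidden Factors Using a Composite Quantile Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**: This paper determines how accurately weak factors can be recovered in a quantile factor model whose factors are shared across quantile levels. The panel contains latent strong factors and several weak factors with loadings of order $N^{-1/2}$. Either kind may act on location, scale or shape. We assume conditionally independent observations, $T/N\to\gamma\in(0,\infty)$, bounded factors, and smooth strong loadings that describe a central range of quantiles. The weak components are centered given the strong ones, and their loading curves belong to an unknown finite-dimensional family. Under these conditions and a rank condition, the asymptotic minimax matrix of $R^2$ values is given by the largest solution of an explicit equation. We construct an estimator that attains it and knows the numbers of factors, but neither the distributions nor the loading shapes. No estimator does better in the worst case, even if the strong factors are known. The equation yields a sharp recovery threshold, which factors linked through their quantile loadings cross together.

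## 1 Introduction

Factor models summarize a large panel by a few latent variables. Principal component analysis (PCA) finds the variables that move the conditional mean (Bai, 2003). The quantile factor model (QFM) of Chen et al. (2021) finds those that move one conditional quantile. Park and Oh (2025) proposed the data-adaptive factor model (DAFM), in which one set of factors drives several quantiles through quantile-dependent loadings. Their aim is to uncover factors that the mean or a single level would miss. They measure success by the $R^2$ of each true factor on the estimates, and they leave open how the levels should be weighted. Chen and Feng (2025) study the same structure on an interval of levels.

The theory in these papers requires every factor to be pervasive in the mean or at some quantile level. The $R^2$ values then tend to one, so the theory cannot say which factors stay hidden or how much pooling the levels reveals. These questions arise when the loadings are of order $N^{-1/2}$, the scale at which Onatski (2012) found a threshold for PCA. In this study, we add any fixed number of such weak factors to a DAFM with latent strong factors, and we compute the best $R^2$ that can be guaranteed.

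The closest results concern spiked random matrices.

- When the noise law is known, its Fisher information governs recovery (Lesieur et al., 2017; Perry et al., 2018). Montanari et al. (2018) adapt to unknown i.i.d. additive noise.
- For known priors and channels, fixed-point formulas of the type found here were obtained for several views by Reeves (2020), and for inhomogeneous noise by Behne and Reeves (2022) and Guionnet et al. (2022).
- Optimal weights for spectral methods were derived by Hong et al. (2023) and Baharav et al. (2025). Our formula reduces to that of the latter for one factor with homogeneous noise.
- Spectral methods based on linearized message passing were studied by Pak et al. (2023), Bandeira et al. (2024), Du et al. (2026) and Yang et al. (2026).

These results do not cover the DAFM. Its entries have different unknown distributions, which depend on latent strong factors, and each series responds to the weak factors through its own unknown curve.

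Our contributions are as follows, all under Assumption 1 below. First, we give an estimator whose $R^2$ matrix is asymptotically at least an explicit matrix $\bar\Gamma$, simultaneously for all linear combinations of the weak factors. Second, we prove that no estimator can guarantee more. The proof couples van Trees inequalities for the factors and the loadings. Third, we characterize when $\bar\Gamma\ne0$ and show that weak quantile factors need not have separate thresholds. An arbitrarily faint scale factor can become partly recoverable by sharing its loadings with a location factor. The proofs are collected in the supplement that follows the references.

## 2 The model and its estimation

### 2.1 Strong and weak factors

Let $\mathcal I\subset(0,1)$ be a compact interval. Let $\mathcal T$ be a nonempty finite union of points and closed intervals in the interior of $\mathcal I$. For $i\le N$ and $t\le T$, suppose that the $\tau$-th quantile of $X_{it}$ is
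$$Q_{X_{it}}(\tau)=\beta_i(\tau)'g_t+N^{-1/2}\lambda_i(\tau)'f_t,\qquad \tau\in\mathcal T. \tag{1}$$
Here $g_t\in\mathbb R^{r_0}$ are the strong factors and $f_t\in\mathbb R^r$ are the weak factors. Both are unobserved. Factors and loadings are treated as fixed parameters and may depend on $N$. A finite $\mathcal T$ gives the DAFM, a single point gives the QFM, and an interval gives the model of Chen and Feng (2025).

Let $F=[f_1,\ldots,f_T]'$, and let $P_A$ be the projection onto the columns of $A$. The accuracy of an estimator $\tilde F$ is
$$R^2(\tilde F)=F'P_{\tilde F}F/T.$$
We will have $F'F/T\to I_r$. The diagonal entries are then asymptotically the $R^2$ values of the true factors regressed on $\tilde F$.

Fix distinct levels $\tau_1,\tau_2,\ldots$ that are dense in $\mathcal T$; this list is finite if $\mathcal T$ is. Also fix a number $K_0$ of base levels. We write $\rho_\tau$ for the check function, $\|\cdot\|$ for the Frobenius norm, and a dot for $\partial/\partial\tau$.

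### 2.2 Estimation algorithm

A *template* is a guess at the shape of the weak loadings. It consists of integers $K\ge K_0$ and $m\ge1$, and $r\times m$ matrices $\tilde B_1(u),\ldots,\tilde B_K(u)$. Their entries are polynomials with rational coefficients in the values of a curve $u$ at finitely many rational interior levels of $\mathcal I$. There are countably many templates, and we fix an enumeration of them.

**Step 1.** Split the series at random into $\mathcal N_0,\mathcal N_1,\mathcal N_2$, with $|\mathcal N_0|=|\mathcal N_2|=\lceil N/\log N\rceil$. Split the periods at random into $\mathcal P_0,\mathcal P_1$, with $|\mathcal P_0|=\lceil T/\log T\rceil$. On $\mathcal N_0\times\mathcal P_0$, minimize $\sum_{k\le K_0}\sum_{i,t}\rho_{\tau_k}(X_{it}-b_{k,i}'h_t)$ over $b_{k,i},h_t\in\mathbb R^{r_0}$. Write the fitted matrix, stacked over levels, as $\tilde\beta\tilde G'$ with $\tilde G'\tilde G=|\mathcal P_0|I_{r_0}$.

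For $t\in\mathcal P_1$, obtain $\hat g_t$ by composite quantile regression of $(X_{it})_{i\in\mathcal N_0}$ on $\tilde\beta$. For $i\notin\mathcal N_0$, obtain $\hat\beta_i(\tau)$ by $\tau$-th quantile regression of $(X_{it})_{t\in\mathcal P_0}$ on $\tilde G$. In all three fits, each parameter vector is restricted to norm at most $\log N$.

**Step 2.** With $\eta=N^{-1/5}$, define for $i\notin\mathcal N_0$ and $t\in\mathcal P_1$
$$\hat s_{it}(\tau)=\frac{\{\hat\beta_i(\tau+\eta)-\hat\beta_i(\tau-\eta)\}'\hat g_t}{2\eta},\qquad Z^{\rm raw}_{it}(\tau)=\hat s_{it}(\tau)\big[\tau-\mathbb 1\{X_{it}\le\hat\beta_i(\tau)'\hat g_t\}\big],$$
$$\hat\Omega_{it}=\big[\hat s_{it}(\tau_k)\hat s_{it}(\tau_l)(\tau_k\wedge\tau_l-\tau_k\tau_l)\big]_{k,l\le K}.$$
Treat the groups $\mathcal N_1$ and $\mathcal N_2$ separately. For each $t$, regress $Z^{\rm raw}_{it}(\tau_k)$ on $\hat\beta_i(\tau_k)$ by least squares, over $i$ in the group and $k\le K_0$. Collect the coefficients as the rows of $C$, and set
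$$Z(\tau)=\{Z^{\rm raw}(\tau)-\hat\beta(\tau)C'\}(I-P_{\hat G}),$$
where $\hat\beta(\tau)$ and $\hat G$ have rows $\hat\beta_i(\tau)'$ and $\hat g_t'$.

**Step 3.** For each of the first $\lceil\log N\rceil$ templates, put $\tilde B_{k,i}=\tilde B_k(\hat\beta_i)$ and $\omega^{kl}_{it}=(\hat\Omega_{it}^{-1})_{kl}$. For $i\in\mathcal N_1$ and $t\in\mathcal P_1$, define
$$Y_{it}=Y_{ti}'=N^{-1/2}\sum_{k,l}\omega_{it}^{kl}\tilde B_{k,i}'Z_{it}(\tau_l),$$
$$D_i=I_m+\frac1N\sum_{t,k,l}\omega^{kl}_{it}\tilde B_{k,i}'\tilde B_{l,i},\qquad D_t=I_r+\frac1N\sum_{i,k,l}\omega^{kl}_{it}\tilde B_{k,i}\tilde B_{l,i}'.$$
Let $\mathcal H=D-Y$. This is the symmetric block matrix indexed by $\mathcal N_1\sqcup\mathcal P_1$ with diagonal blocks $D_i,D_t$, off-diagonal blocks $-Y_{it},-Y_{ti}$, and zeros elsewhere.

Take the eigenvectors of its $\lceil\log N\rceil$ smallest eigenvalues. Arrange the period blocks of each as a $|\mathcal P_1|\times r$ matrix, and multiply it by $I-P_{\hat G}$. Let $V$ be an orthonormal basis for the span of all the resulting columns, over all templates.

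**Step 4.** Using the group $\mathcal N_2$, compute
$$S=\frac1{|\mathcal N_2|}\sum_{k\le K_0}V'\Big\{Z(\tau_k)'Z(\tau_k)-\operatorname{diag}_t\Big(\sum_{i\in\mathcal N_2}(\hat\Omega_{it})_{kk}\Big)\Big\}V.$$
On $\mathcal P_1$, let $\hat F$ be $V$ times the $r$ leading eigenvectors of $S$. On $\mathcal P_0$, set $\hat F=0$.

Three comments on these steps are in order.

(i) The density weighting and the two-way split follow ideas of Chen and Feng (2025). The matrix $\mathcal H$ is a linearized message-passing matrix.

(ii) The weights across levels are matrices. The inverse $\hat\Omega_{it}^{-1}$ accounts for the noise, and $D_i$ shrinks the loading shapes that are poorly estimated.

(iii) The algorithm never selects a template. Step 4 uses held-out series to extract what all templates have found. Any quantity that is undefined in a given sample may be set to zero.

## 3 Theoretical properties

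### 3.1 Minimax accuracy

**Assumption 1.**

(a) The $X_{it}$ are independent, (1) holds, and $T/N\to\gamma\in(0,\infty)$.

(b) The $\beta_i$ lie in a compact set $\mathcal U\subset C^2(\mathcal I;\mathbb R^{r_0})$, and the $g_t$ lie in a compact set $\mathcal G$. We have $\dot u(\tau)'g>0$ on $\mathcal I\times\mathcal U\times\mathcal G$. The function $\tau\mapsto P\{X_{it}\le\beta_i(\tau)'g_t\}-\tau$ is Lipschitz on $\mathcal I$ with constant $O(N^{-1/2})$, uniformly in $i,t$.

(c) $\lambda_i(\tau)=B(\tau,\beta_i)\xi_i$, where $u\mapsto B(\cdot,u)$ is continuous from $\mathcal U$ to $C^1(\mathcal I;\mathbb R^{r\times m})$. The $\xi_i\in\mathbb R^m$ and the $f_t$ are uniformly bounded.

(d) There are probability measures $\nu$ and $\pi$ such that, for all continuous $\varphi$ and $\chi$,
$$\frac1N\sum_i\varphi(\beta_i)(1,\xi_i,\xi_i\xi_i')\to(1,0,I_m)\int\varphi\,d\nu,\qquad \frac1T\sum_t\chi(g_t)(1,f_t,f_tf_t')\to(1,0,I_r)\int\chi\,d\pi .$$

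(e) The matrices $\int gg'd\pi$, $\sum_{k\le K_0}\int u(\tau_k)u(\tau_k)'d\nu$ and $\sum_{k\le K_0}\int B(\tau_k,u)B(\tau_k,u)'d\nu$ are positive definite.

**Remark 1.** Part (b) says that the strong factors describe the distribution on $\mathcal I$ up to order $N^{-1/2}$. The tails are unrestricted. Part (d) centers the weak components given the strong ones. It holds almost surely for i.i.d. $(\beta_i,\xi_i)$ and stationary ergodic $(g_t,f_t)$ with these conditional moments. For finite $\mathcal T$, the matrix $B$ is simply a square root of the conditional covariance of the stacked weak loadings. For an interval, part (c) is a finite-dimensional restriction on their shapes. Part (e) does not require full rank at any single level.

Define $\alpha(\tau;u,g)=B(\tau,u)/\{\dot u(\tau)'g\}$ for $\tau\in\mathcal T$. Set $\alpha=0$ at $\tau=0$ and $\tau=1$, interpolate linearly across the gaps, and let $\psi=\dot\alpha$.

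A *field* $M$ is a bounded measurable assignment of a symmetric $m\times m$ matrix to each $u\in\mathcal U$ and a symmetric $r\times r$ matrix to each $g\in\mathcal G$. Put
$$(\mathcal SM)(u)=\gamma\int\!\!\int_0^1\psi'M(g)\psi\,d\tau\,d\pi(g),\qquad(\mathcal SM)(g)=\int\!\!\int_0^1\psi M(u)\psi'\,d\tau\,d\nu(u).$$
The operator $\mathcal S$ preserves the positive semidefinite order $\preceq$, and its values are continuous fields. Hence the iterates $\Gamma^{(0)}=I$ and $\Gamma^{(j+1)}=I-(I+\mathcal S\Gamma^{(j)})^{-1}$ decrease to a continuous field $\Gamma$. It is the largest positive semidefinite solution of
$$\Gamma=I-(I+\mathcal S\Gamma)^{-1}. \tag{2}$$
Let $\bar\Gamma=\int\Gamma(g)\,d\pi(g)$.

**Theorem 1 (Attainment).** *Under Assumption 1, for every unit vector $w\in\mathbb R^r$,*
$$\liminf_{N\to\infty}\mathbb E\,w'R^2(\hat F)w\ \ge\ w'\bar\Gamma w .$$

**Theorem 2 (Optimality).** *Fix $\{\beta_i\}$, $\{g_t\}$ and $B$ satisfying the conditions that Assumption 1 places on them. Let $\tilde F$ be any sequence of estimators with a bounded number of columns, possibly using these quantities. For every unit vector $w$ and $\varepsilon>0$, there are $\{\xi_i\}$, $\{f_t\}$ and laws of the $X_{it}$ satisfying Assumption 1 for which*
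$$\limsup_{N\to\infty}\mathbb E\,w'R^2(\tilde F)w\ \le\ w'\bar\Gamma w+\varepsilon .$$

**Remark 2.** Thus $w'\bar\Gamma w$ is the exact asymptotic minimax accuracy in direction $w$, and one estimator attains it in every direction. That estimator uses only $r_0,r,\mathcal I,\mathcal T$ and the chosen levels. Ignorance of the strong factors, the densities and $B$ therefore costs nothing at this order. Theorem 2 is a worst-case statement, and the bounds in parts (b) and (c) may depend on $\varepsilon$.

### 3.2 The recovery threshold

Let $\mathcal L$ be $\mathcal S^2$ acting on symmetric matrix functions on $\mathcal G$. It is compact, self-adjoint and nonnegative on $L^2(\pi)$ with the trace inner product. Let $\varrho$ be its largest eigenvalue.

**Theorem 3 (Threshold).** *Suppose that Assumption 1 holds.*

*(a) $\bar\Gamma\ne0$ if and only if $\varrho>1$.*

*(b) The range of $\bar\Gamma$ is invariant under every matrix $B(\tau,u)B(\tau',u)'$ with $\tau,\tau'\in\mathcal T$ and $u\in\operatorname{supp}\nu$. If these matrices have no common invariant subspace other than $\{0\}$ and $\mathbb R^r$, then $\bar\Gamma\succ0$ when $\varrho>1$, and $\bar\Gamma=0$ otherwise.*

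**Remark 3.** With one level and $B$ independent of $u$, part (b) involves a single symmetric matrix, whose eigenvectors give separate invariant directions. With several levels, the matrices need not commute. The factors then need not separate under any rotation.

## 4 Examples

In the following examples, $\epsilon_{it}$ is standard normal with density $\phi$ and quantile function $z_\tau$. Assumption 1 is in force.

### 4.1 One hidden factor

Suppose that $r=1$ and that $\psi$ does not depend on $(u,g)$. Let $\omega_1,\ldots,\omega_m$ be the eigenvalues of $\int\psi'\psi\,d\tau$. Then $\varrho=\gamma\sum_j\omega_j^2$. When $\varrho>1$, the number $\bar\Gamma$ is the root in $(0,1)$ of
$$(1-\bar\Gamma)\sum_{j}\frac{\gamma\omega_j^2}{1+\gamma\omega_j\bar\Gamma}=1 .$$
This is the formula of Baharav et al. (2025) for the optimally weighted stacked SVD. The total Fisher information $\sum_j\omega_j$ does not determine the threshold: spreading it over more shapes makes recovery harder.

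For the hidden scale factor in $X_{it}=b_i'g_t+(1+N^{-1/2}c\,\xi_if_t)\epsilon_{it}$, we have $m=1$ and $\alpha=cz_\tau\phi(z_\tau)$ on $\mathcal T$. The formula gives the following values.

| Levels $\mathcal T$ | $\omega_1/c^2$ | Threshold for $c^4T/N$ |
|---|---|---|
| Best single level | 0.61 | 2.70 |
| 0.1, 0.3, 0.5, 0.7, 0.9 | 1.36 | 0.54 |
| The same, with 0.01 and 0.99 | 1.71 | 0.34 |
| Intervals increasing to $(0,1)$ | 2 | 0.25 |

The second and third rows are the level sets used by Park and Oh (2025). In the minimax sense, a model that restricts only the best single level needs about five and eight times as many periods, respectively.

### 4.2 Linked location and scale factors

Let $X_{it}=b_i'g_t+\epsilon_{it}+N^{-1/2}\xi_i(c_1f_{1t}+c_2f_{2t}\epsilon_{it})$, with $\mathcal T$ symmetric about $1/2$. By symmetry, $\int\psi\psi'd\tau=\operatorname{diag}(\omega_1,\omega_2)$. Equation (2) gives
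$$\varrho=\gamma(\omega_1^2+\omega_2^2),\qquad\bar\Gamma_{jj}=\frac{p\,\omega_j}{1+p\,\omega_j},$$
where $p=\Gamma(u)$ is positive exactly when $\varrho>1$. If $\gamma\omega_1^2>1$, the scale factor has a positive minimax $R^2$ for every $c_2\ne0$. If the two factors have uncorrelated loadings instead, the scale factor needs $\gamma\omega_2^2>1$.

### 4.3 A strong volatility factor

Let $X_{it}=b_i'g_t+s_t\epsilon_{it}+N^{-1/2}c\,\xi_if_t$, where $s_t>0$ is a coordinate of $g_t$. Then $\varrho=\gamma\omega^2\int s^{-4}d\pi$, where $\omega$ is the value of $\int\psi^2d\tau$ at $s=1$. For a given average variance, common variation in volatility therefore lowers the threshold.

## 5 Concluding remarks

Under Assumption 1, equation (2) states exactly how much of a set of weak factors a given set of quantile levels can recover. Steps 2 to 4 give a way of combining the levels that attains this limit.

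The results are asymptotic. The enumeration of templates establishes adaptation but is not designed for moderate samples, and Step 1 uses a global minimizer of the nonconvex DAFM objective. A fast method for learning the template would be useful. Dependent errors, and weak loadings that are not centered given the strong ones, are not covered here.

# Supplementary material

We view series and periods as the vertices $a,b,\ldots$ of a complete bipartite graph. The *type* of $i$ is $\beta_i$, and the type of $t$ is $g_t$. For a field $M$, let $M_a$ be its value at the type of $a$. Put $\theta_i=\xi_i$, $\theta_t=f_t$ and $\psi_{it}=\psi(\cdot;\beta_i,g_t)$.

Sums of products $\varphi(u)\chi(g)$ are dense in $C(\mathcal U\times\mathcal G)$. Hence Assumption 1(d) also holds for continuous functions of $(u,g)$, uniformly in the variable that is not averaged.

## A Proof of Theorem 1

Place the panels for all $N$ on one probability space. By Hoeffding's inequality for sampling without replacement and the Borel–Cantelli lemma, Assumption 1(d) holds almost surely within each part of the random split.

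**Lemma A.1.** *Almost surely there are matrices $H_N$, with $H_N$ and $H_N^{-1}$ bounded, such that the following holds. For each $\tau$ that is a level $\tau_k$ or a rational interior point of $\mathcal I$, and for all large $N$,*
$$\max_t\|\hat g_t-H_N^{-1}g_t\|+\max_i\max_{\sigma\in\{\tau,\tau\pm\eta\}}\|\hat\beta_i(\sigma)-H_N'\beta_i(\sigma)\|\le N^{-2/5}.$$

*Proof.* Let $q=\beta_i(\tau)'g_t$, with $\tau$ in a compact subset of the interior of $\mathcal I$. By Assumption 1(a,b), $P(X_{it}\le q)=\tau+O(N^{-1/2})$, and the density is bounded above and below near $q$. Hence, for all real $s$,
$$c\min(s^2,|s|)-CN^{-1/2}|s|\le\mathbb E\{\rho_\tau(X_{it}-q-s)-\rho_\tau(X_{it}-q)\}\le Cs^2+CN^{-1/2}|s|.$$

Consider a fit from Step 1 with $p$ parameters. It has $O(Np)$ loss terms. Let $s$ be the array of fitted values minus the $q$'s, and suppose that its entries are $N^{o(1)}$. Apply Hoeffding's inequality on a parameter grid of mesh $N^{-5}$. With probability $1-O(N^{-5})$, the centered total loss difference is at most $C\sqrt{p\log N}\|s\|+1$ in absolute value for all admissible $s$. Comparing the minimizer $\hat s$ with any admissible $s^0$ gives
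$$\|\hat s\|\le N^{o(1)}(\sqrt p+\|s^0\|). \tag{A.1}$$

For the first fit, $s^0=0$ is admissible. Thus $\|\tilde\beta\tilde G'-\beta G'\|\le N^{1/2+o(1)}$, where $\beta$ and $G$ are the true matrices on the pilot block. By Assumption 1(e) and Weyl's inequality, the singular values of $\tilde\beta$ are of order $|\mathcal N_0|^{1/2}$.

Put $H_N=G'\tilde G/|\mathcal P_0|$, which is bounded. Multiplying the error by $\tilde G/|\mathcal P_0|$ gives $\|\tilde\beta-\beta H_N\|\le N^{o(1)}$. It follows that $H_N^{-1}$ is bounded, and then that $\|\tilde G-GH_N'^{-1}\|\le N^{o(1)}$. The entries of $\tilde\beta$ and $\tilde G$ are $N^{o(1)}$, since each matrix is obtained by regressing the fitted matrix on the other.

The remaining fits use data independent of the pilot block and have $p=r_0$. The values $H_N^{-1}g_t$ and $H_N'\beta_i(\sigma)$ give $\|s^0\|\le N^{o(1)}$. By (A.1), the coefficient errors are $N^{-1/2+o(1)}$. A union bound and the Borel–Cantelli lemma finish the proof. ∎

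From now on, condition on the split and on all entries with $i\in\mathcal N_0$ or $t\in\mathcal P_0$. By Fatou's lemma, it suffices to prove the theorem conditionally, for almost every such sequence.

Passing to subsequences, we may assume that $H_N$ converges. Relabel $\beta_i,g_t$ as $H_N'\beta_i,H_N^{-1}g_t$. This leaves (1) unchanged and changes the types by a fixed linear bijection up to $o(1)$, which does not affect the arguments below. We therefore take $H_N=I$. Periods are restricted to $\mathcal P_1$, which changes $F'F/T$ by $o(1)$.

Let $\Omega_{it}$ be $\hat\Omega_{it}$ with $\hat s_{it}(\tau)$ replaced by $s_{it}(\tau)=\dot\beta_i(\tau)'g_t$. Let $e(\tau)=Z^{\rm raw}(\tau)-\mathbb EZ^{\rm raw}(\tau)$, and define
$$Z^0_{it}(\tau)=N^{-1/2}\lambda_i(\tau)'f_t+e_{it}(\tau).$$

**Lemma A.2.** *Fix $K$. The vectors $(e_{it}(\tau_k))_{k\le K}$ are independent, centered and bounded. Their covariance matrices and $\hat\Omega_{it}$ both equal $\Omega_{it}+o(1)$, uniformly. In a group of $n$ series, $Z(\tau_k)$ differs by $O(n^{1/2}N^{-1/10})$ in norm from the result of applying the two regressions of Step 2 to $Z^0$.*

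*Proof.* Lemma A.1 gives $\hat s_{it}=s_{it}+O(N^{-1/5})$. By (1) and Assumption 1(b), for $\tau=\tau_k$,
$$\tau-P\{X_{it}\le\hat\beta_i(\tau)'\hat g_t\}=\frac{N^{-1/2}\lambda_i(\tau)'f_t-\hat\beta_i(\tau)'\hat g_t+\beta_i(\tau)'g_t}{s_{it}(\tau)}+O(N^{-4/5}).$$
This gives the covariance statement. It also gives
$$Z^{\rm raw}_{it}(\tau)=Z^0_{it}(\tau)-\hat\beta_i(\tau)'(\hat g_t-g_t)-\{\hat\beta_i(\tau)-\beta_i(\tau)\}'\hat g_t+O(N^{-3/5}).$$
The two regressions annihilate the second and third terms. They form a bounded linear map by Assumption 1(e), which yields the bound on the remainder. ∎

The next lemma uses self-avoiding paths, a device also used for sharp thresholds by Hopkins and Steurer (2017). Let $W_{ab}=W_{ba}'$ and $W^\sharp_{ab}=W^{\sharp\prime}_{ba}$ be centered matrices of norm $O(N^{-1/2})$. Assume that the pairs $(W_{ab},W^\sharp_{ab})$ are independent across edges. Let the symmetric matrices $\Sigma_a$ and the vectors $x^0_a$ be deterministic and bounded. For $j\ge1$, define
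$$x^j_a=\sum\Sigma_aW_{aa_1}\Sigma_{a_1}W_{a_1a_2}\cdots\Sigma_{a_{j-1}}W_{a_{j-1}a_j}x^0_{a_j},$$
where the sum is over paths $a,a_1,\ldots,a_j$ with distinct vertices. Define $x^{\sharp j}$ by replacing the first factor $\Sigma_aW_{aa_1}$ with $W^\sharp_{aa_1}$. Put $x^{-1}=0$ and
$$(\mathcal S_NM)_a=\sum_b\mathbb EW_{ab}M_bW_{ba},\qquad\mathcal K_NM=\Sigma(\mathcal S_NM)\Sigma,\qquad T^\sharp_a=\sum_b\mathbb EW^\sharp_{ab}\Sigma_bW_{ba}.$$

**Lemma A.3.** *For fixed $j$, the following statements hold.*

*(i) $\mathbb Ex_a^jx_a^{l\prime}=0$ for $l\ne j$, and $\mathbb Ex_a^jx_a^{j\prime}\preceq\{\mathcal K_N^j(x^0x^{0\prime})\}_a$.*

*(ii) If $j\ge1$ and $z$ is deterministic with bounded entries, then $\mathbb E\langle z,x^j\rangle^2+\mathbb E\langle z,x^{\sharp j}\rangle^2=O(N)$.*

*(iii) $W^\sharp x^j=x^{\sharp(j+1)}+T^\sharp x^{j-1}+\zeta$, where $\mathbb E\|\zeta\|^2=O(1)$.*

*Proof.* Two products of centered factors on distinct edges are uncorrelated unless their edge sets coincide. A path from $a$ is determined by its edge set. This proves (i), since dropping the distinctness restriction only adds positive semidefinite terms.

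For (ii), there are $O(N^{j+1})$ paths. Each contributes $O(N^{-j/2})$ and is correlated only with itself and its reversal.

For (iii), expand $\sum_bW^\sharp_{ab}x_b^j$ over paths $b,a_1,\ldots,a_j$. The paths that avoid $a$ give $x_a^{\sharp(j+1)}$.

If $a=a_l$ with $l\ge2$, the term involves $j+1$ distinct edges. For fixed $a$, there are $O(N^j)$ such terms. Each has size $O(N^{-(j+1)/2})$ and is correlated with boundedly many others. Their sum has second moment $O(1/N)$.

If $a=a_1$, the term begins with $W^\sharp_{ab}\Sigma_bW_{ba}$. Replacing this factor by its mean costs $O(1/N)$ in second moment, by the same count. Allowing $b$ to lie on the rest of the path then costs $O(N^{-2})$. The resulting sum is $T^\sharp_ax_a^{j-1}$. Summing the errors over $a$ proves (iii). ∎

We now choose a template. Since $\dot u(\tau)'g>0$, the definition of $\psi$ and (2) give
$$\ker\Gamma(g)=\ker(\mathcal S\Gamma)(g)=\{w:\Gamma(u)B(\tau,u)'w=0\ \text{ for all }\tau\in\mathcal T,\ u\in\operatorname{supp}\nu\}. \tag{A.2}$$
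This kernel does not depend on $g$. Let $\Pi$ be the projection onto its orthogonal complement. By continuity and compactness, $\Gamma(g)\succeq c\Pi$ for some $c>0$.

Define $\mathcal S_\Pi$ like $\mathcal S$, with $\Pi\psi$ in place of $\psi$. Then $\mathcal S_\Pi\Gamma=\mathcal S\Gamma$. With $\Sigma=I-\Gamma$, equation (2) gives
$$\Sigma^{-1}=I+\mathcal S_\Pi\Gamma,\qquad\Sigma^{-1}+\mathcal S_\Pi\Sigma=I+\mathcal S_\Pi I. \tag{A.3}$$

The inverse of the matrix $[\tau_k\wedge\tau_l-\tau_k\tau_l]$ represents the quadratic form $\int_0^1\dot y^2d\tau$ on functions that are linear between the levels and vanish at $0$ and $1$. Therefore
$$\sum_{k,l}(\Omega_{it}^{-1})_{kl}B(\tau_k,\beta_i)\otimes B(\tau_l,\beta_i)=\int\psi^K_{it}\otimes\psi^K_{it}\,d\tau,$$
where $\psi^K$ is defined like $\psi$, using only $\tau_1,\ldots,\tau_K$. The $\psi^K$ are increasing orthogonal projections of $\psi$. They converge to $\psi$ in $L^2$, uniformly in $(u,g)$ by Dini's theorem.

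Given $\varepsilon>0$, choose $K$ large. Then use the Stone–Weierstrass theorem to choose a template with $\tilde B_k(u)$ uniformly close to $\Pi B(\tau_k,u)$. This template is included in Step 3 for all large $N$. Write
$$Y=W+A+\Delta,$$
where $W$, $A$ and $\Delta$ are obtained by replacing $Z$ in the definition of $Y$ with $e$, $Z^0-e$ and $Z-Z^0$, respectively. By Lemma A.2, for large $N$ and uniformly in $i,t$,
$$\begin{gathered}N\,\mathbb E\,W_{it}\otimes W_{it}=\int\psi_{it}'\Pi\otimes\psi_{it}'\Pi\,d\tau+O(\varepsilon),\\ NA_{it}=\int(f_t'\psi_{it}\xi_i)\,\psi_{it}'\Pi\,d\tau+O(\varepsilon),\qquad D=I+\mathcal S_\Pi I+O(\varepsilon).\end{gathered}\tag{A.4}$$
The constants in $O(\varepsilon)$ do not depend on the template.

**Lemma A.4.** *There is $\delta>0$ such that, for every sufficiently small $\varepsilon$, $D-W\succeq2\delta I$ with probability tending to one.*

*Proof.* We use the sharp concentration theorem of Brailovskaya and van Handel (2024, Section 2.3.2), which builds on Bandeira et al. (2023). We combine it with the formula of Lehner (1999); see Bandeira et al. (2024, equation (1.6)). Together they state the following.

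Let $W$ be a $d\times d$ sum of independent centered symmetric matrices, each of operator norm at most $R$. Put $\sigma^2=\|\mathbb EW^2\|_{\rm op}$. Let $v^2$ be the operator norm of the covariance matrix of the entries of $W$. For deterministic symmetric $D$ and $M\succ0$, with probability at least $1-2de^{-y}$,
$$\lambda_{\max}(W-D)\le\lambda_{\max}(M^{-1}+\mathbb EWMW-D)+C\{(v\sigma)^{1/2}(\log d)^{3/4}+vy^{1/2}+R^{1/3}\sigma^{2/3}y^{2/3}+Ry\}.$$

Here $d\asymp N$, $\sigma=O(1)$ and $R,v=O(N^{-1/2})$. The error term therefore vanishes for $y=2\log d$. For block diagonal $M$, we have $\mathbb EWMW=\mathcal S_NM$. By (A.4), it suffices to find a continuous field $M\succ0$ for which
$$\mathcal D(M):=I+\mathcal S_\Pi I-M^{-1}-\mathcal S_\Pi M$$
is uniformly positive definite.

By (A.3), $\mathcal D(I)=\mathcal D(\Sigma)=0$. At their midpoint $M=I-\Gamma/2$,
$$\mathcal D(M)=\tfrac12\{I+(I-\Gamma)^{-1}\}-(I-\Gamma/2)^{-1}\succeq0 .$$
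On $\mathcal G$, this is at least a positive multiple of $\Pi$, because $\Gamma(g)\succeq c\Pi$.

Add $I-\Pi$ to $M$ on $\mathcal G$. This leaves $\mathcal S_\Pi M$ unchanged and makes $\mathcal D(M)$ uniformly positive on $\mathcal G$. Finally, multiply $M$ on $\mathcal U$ by a constant slightly larger than one. This makes $\mathcal D(M)$ uniformly positive on $\mathcal U$ and preserves positivity on $\mathcal G$. ∎

Apply Lemma A.3 with this $W$ and $\Sigma$, and with $x_a^0=\Gamma_a\theta_a$. For a fixed integer $n\geq1$, put $x=\sum_{j=0}^nx^j$.

**Lemma A.5.** *We have $\|\Delta\|=O_p(1)$, $\|\Delta x\|=o_p(\sqrt N)$ and $\sum_tg_tx_t'=o_p(N)$.*

*Proof.* Let $\varphi$ and $\chi$ be continuous scalar functions. Lemma A.3(ii) and the centering in Assumption 1(d) give
$$\sum_i\varphi(\beta_i)x_i=o_p(N),\qquad\sum_t\chi(g_t)x_t=o_p(N). \tag{A.5}$$
This includes the last assertion. We also claim that, for $k\le K$,
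$$\sum_{i,t}\varphi(\beta_i)\chi(g_t)Z^0_{it}(\tau_k)x_t=o_p(N^{3/2}), \tag{A.6}$$
and that the same holds with $x_i$ in place of $x_t$.

For the signal part of $Z^0$, the claim follows from $\sum_i\varphi(\beta_i)\lambda_i(\tau_k)=o(N)$, or from $\sum_t\chi(g_t)f_t=o(N)$. Each coordinate of the noise part has the form $\sqrt N\langle z,W^\sharp x\rangle$. Here $W^\sharp_{it}$ is $N^{-1/2}\varphi(\beta_i)\chi(g_t)e_{it}(\tau_k)$ times a fixed matrix, and $z$ is constant on each side of the graph. By Lemma A.3(ii,iii),
$$\langle z,W^\sharp x\rangle=\langle z,T^\sharp x^0\rangle+O_p(\sqrt N).$$
The matrix $T_a^\sharp$ is within $o(1)$ of a continuous function of the type of $a$. The first term is therefore $o(N)$ by Assumption 1(d). This proves (A.6).

For deterministic vectors $p$ and $q$, second moments give $\|p'Z^0\|=O_p(\sqrt N\|p\|)$ and $\|Z^0q\|=O_p(\sqrt N\|q\|)$. We may therefore replace $\hat\beta,\hat G$ by $\beta,G$ in the regressions of Lemma A.2. Up to norm $o_p(\sqrt N)$, each $Z(\tau_l)-Z^0(\tau_l)$ is then a combination, with bounded coefficients, of boundedly many matrices
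$$N^{-1}p\,p_1'Z^0(\tau_k),\qquad N^{-1}Z^0(\tau_k)q_1q',\qquad N^{-2}p\,p_1'Z^0(\tau_k)q_1q'.$$
Here $p,p_1$ have the form $(\varphi(\beta_i))_i$, and $q,q_1$ have the form $(\chi(g_t))_t$. Each of these matrices has norm $O_p(\sqrt N)$, so $\|\Delta\|=O_p(1)$.

To form $\Delta$, these matrices are scaled by $N^{-1/2}$ and multiplied entrywise by weights within $o(1)$ of continuous functions of $(\beta_i,g_t)$. Suppose that a weight is a product $\varphi(\beta_i)\chi(g_t)$. Applying the resulting matrix or its transpose to $x$ then gives norm $o_p(\sqrt N)$, by (A.5) or (A.6). Uniform approximation by sums of such products proves the general case. ∎

**Lemma A.6.** *We have $F'P_{\hat F}F/T=F'P_VF/T+o_p(1)$.*

*Proof.* Condition also on the series in $\mathcal N_1$. Then $V$ is fixed, is orthogonal to $\hat G$, and has $d=O(\log^2N)$ columns. Let $n_2=|\mathcal N_2|$. Stack $Z$, $e$, $\hat\beta$ and the weak loadings $\Lambda$ over $i\in\mathcal N_2$ and $k\le K_0$. By Lemma A.2,
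$$ZV=(I-P_{\hat\beta})(N^{-1/2}\Lambda F'V+eV)+O(n_2^{1/2}N^{-1/10}).$$

The entries of $eV$ have bounded fourth moments and are independent across series. Hence $V'e'eV/n_2$ differs from its mean by $O_p(d/\sqrt{n_2})$. In operator norm, this mean is within $o(1)$ of the correction subtracted in Step 4. The projection of $eV$ onto the columns of $(\hat\beta,\Lambda)$ has norm $O_p(\sqrt d)$. Thus, in operator norm,
$$S=N^{-1}V'FJ_NF'V+o_p(1),\qquad J_N=\Lambda'(I-P_{\hat\beta})\Lambda/n_2.$$
By Assumption 1(d,e), $J_N$ has a positive definite limit.

The leading term has rank at most $r$. Let $P$ be the projection onto the $r$ leading eigenvectors of $S$. Weyl's inequality gives $\|(I-P)S(I-P)\|_{\rm op}=o_p(1)$. Therefore $\|(I-P)V'F\|^2=o_p(T)$, which proves the lemma. ∎

**Proof of Theorem 1:** Let $\mathcal KM=\Sigma(\mathcal S_\Pi M)\Sigma$. By (A.3), $\Gamma=\Gamma^2+\mathcal K\Gamma$. Iterating this identity gives
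$$\sum_{j\ge0}\mathcal K^j(\Gamma^2)\preceq\Gamma. \tag{A.7}$$
In particular, $\kappa_n:=\int\operatorname{tr}\{\mathcal K^n(\Gamma^2)+\mathcal K^{n+1}(\Gamma^2)\}\,d(\nu+\pi)\to0$.

By Lemma A.3(i), (A.4) and Assumption 1(d), for $1\le j\le n+1$ and large $N$,
$$\mathbb Ex_a^jx_a^{j\prime}\preceq\{\mathcal K^j(\Gamma^2)\}_a+C_n\varepsilon I,$$
where $C_n$ does not depend on the template. Since $f_t-x_t^0=\Sigma_tf_t$ and $\Sigma^2+\Gamma-\Gamma^2=I-\Gamma$, inequality (A.7) yields
$$\limsup_N\frac1T\sum_t\mathbb E\{w'(f_t-x_t)\}^2\le1-w'\bar\Gamma w+C_n\varepsilon. \tag{A.8}$$

We next show that $x$ is nearly in the kernel of $\mathcal H$. Sum Lemma A.3(iii) over $j$, with $W^\sharp=W$. This gives
$$Wx=\Sigma^{-1}(x-x^0+x^{n+1})+(\mathcal S_N\Sigma)(x-x^n)+O_p(1).$$
By (A.3) and (A.4), $D=\Sigma^{-1}+\mathcal S_N\Sigma+O(\varepsilon)$. By (A.4) and Assumption 1(d), uniformly in $a$,
$$(Ax^0)_a=(\mathcal S\Gamma)_a\theta_a+O(\varepsilon)=\Sigma_a^{-1}x_a^0+O(\varepsilon).$$
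Applying Lemma A.3(ii) to each row of $NA$ gives $\|Ax^j\|=O_p(1)$ for $j\ge1$. Together with Lemma A.5, these relations imply
$$\|\mathcal Hx\|\le C\big\{\|x^n\|+\|x^{n+1}\|+\varepsilon\|x\|+\varepsilon\sqrt N\big\}+o_p(\sqrt N). \tag{A.9}$$
For large $N$, the expression in braces has second moment at most $N(C\kappa_n+C_n\varepsilon)$.

Since $\|A+\Delta\|=O_p(1)$, only $O_p(1)$ eigenvalues of $A+\Delta$ exceed $\delta$. By Lemma A.4 and Weyl's inequality, only $O_p(1)$ eigenvalues of $\mathcal H$ lie below $\delta$. Hence, with probability tending to one, $x$ is within $\|\mathcal Hx\|/\delta$ of the span of the eigenvectors retained in Step 3. By Lemma A.5, projecting off $\hat G$ changes its period blocks by $o_p(\sqrt N)$. Consequently,
$$\|(I-P_V)Fw\|\le\Big[\sum_t\{w'(f_t-x_t)\}^2\Big]^{1/2}+\frac{\|\mathcal Hx\|}{\delta}+o_p(\sqrt N).$$

The left side is at most $C\sqrt T$, so the $o_p$ terms can be discarded when taking second moments. Minkowski's inequality, (A.8) and (A.9) give
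$$\limsup_N\big\{\mathbb E\|(I-P_V)Fw\|^2/T\big\}^{1/2}\le(1-w'\bar\Gamma w+C_n\varepsilon)^{1/2}+C\delta^{-1}(\kappa_n+C_n\varepsilon)^{1/2}.$$
The left side depends on neither $\varepsilon$ nor $n$. Let $\varepsilon\to0$ and then $n\to\infty$. Lemma A.6 completes the proof. ∎

## B Proof of Theorem 2

Fix $\kappa>1$. Give the coordinates of all $\xi_i$ and $f_t$ independent priors with a common $C^1$ density. We take this density to have compact support, mean zero, variance one and Fisher information at most $\kappa$. It can be obtained by multiplying the normal density by the square of a wide symmetric smooth cutoff, and then normalizing and rescaling. Constants below may depend on this density unless stated otherwise.

**Lemma B.1.** *For large $N$, there are laws satisfying (1) and Assumption 1(b) under which $X_{it}$ is a known increasing function of a variable $U_{it}\in(0,1)$. The density of $U_{it}$ is*
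$$p_{it}(v)=1-N^{-1/2}f_t'\psi_{it}(v)\xi_i+o(N^{-1/2}),$$
*where the remainder is measured in $L^2(0,1)$, uniformly in $i,t$ and over the support of the prior.*

*Proof.* Put $q(\tau)=\beta_i(\tau)'g_t$, extended linearly from $\mathcal I$ to $[0,1]$. Put $h(\tau)=N^{-1/2}\lambda_i(\tau)'f_t$ and
$$y(\tau)=q^{-1}\{q(\tau)+h(\tau)\}-\tau.$$
On the convex hull of $\mathcal T$, we have $1+\dot y=(\dot q+\dot h)/\dot q(\tau+y)$. The functions $\ddot q$ are equicontinuous. Therefore $y=h/\dot q+o(N^{-1/2})$ in $C^1$, uniformly.

Let $\tilde y$ agree with $y$ on $\mathcal T$, vanish at $0$ and $1$, and be linear across the gaps. Give $U_{it}$ the quantile function $\tau+\tilde y(\tau)$, and set $X_{it}=q(U_{it})$. Then (1) holds exactly.

The density of $U_{it}$ at $v$ is $1/\{1+\dot{\tilde y}(\tau)\}$, where $\tau=v+O(N^{-1/2})$. It equals $1+O(N^{-1/2})$, which gives Assumption 1(b). The expansion follows because the $\psi_{it}$ are bounded and are equicontinuous between finitely many fixed breakpoints. ∎

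We give the estimator some extra information, following the pinning method of Montanari (2008) and Raghavendra and Tan (2012). Let $L=\lceil\sqrt N\rceil$, and draw $l$ uniformly from $\{0,\ldots,L-1\}$. Reveal $l$ independent uniformly chosen vertices and their values $\theta_a$. We call these the pins.

**Lemma B.2.** *If $\mathcal F$ is generated by the pins and any fixed subset of the $U_{it}$, then*
$$N^{-2}\sum_{b,c}\mathbb E\|\operatorname{Cov}(\theta_b,\theta_c\mid\mathcal F)\|^2\le C/L.$$

*Proof.* The $\theta_c$ are bounded. By linear prediction, revealing $\theta_c$ reduces the trace of the conditional covariance of $\theta_b$, in expectation, by at least $\|\operatorname{Cov}(\theta_b,\theta_c\mid\mathcal F)\|^2/C$. Average over $b$ and $c$, and sum over $l=0,\ldots,L-1$. The reductions telescope and their total is bounded. ∎

Let $\hat\theta_a$ be the posterior mean given all data and pins, and put $\Gamma_{N,a}=\mathbb E\hat\theta_a\hat\theta_a'$. In this section, define
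$$(\mathcal S_NM)_i=\frac1N\sum_t\int\psi_{it}'M_t\psi_{it}\,d\tau,\qquad(\mathcal S_NM)_t=\frac1N\sum_i\int\psi_{it}M_i\psi_{it}'\,d\tau .$$

**Lemma B.3.** *Uniformly in $a$, $\Gamma_{N,a}\preceq I-\{\kappa I+(\mathcal S_N\Gamma_N)_a\}^{-1}+o(1)I$.*

*Proof.* We treat $a=t$. The argument for a series is the same with $\xi$ and $f$ interchanged.

Let $\mathcal F$ be generated by the pins and the data outside period $t$, and put $\bar\xi_i=\mathbb E(\xi_i\mid\mathcal F)$. The event that $t$ is pinned has probability $o(1)$, and we discard it. Given $\mathcal F$, the vector $f_t$ then has its prior law and is independent of the $\xi_i$.

Given $\mathcal F$ and $f_t$, the density of $(U_{it})_{i\le N}$ is $p=\mathbb E(\prod_ip_{it}\mid\mathcal F,f_t)$. We compare it with the product density
$$\bar p(v)=\prod_i\{1-N^{-1/2}f_t'\psi_{it}(v_i)\bar\xi_i\}.$$
This is a density for large $N$, because $\psi_{it}$ is bounded and integrates to zero.

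Put $J_i=\int\psi_{it}'f_tf_t'\psi_{it}\,d\tau$ and $O(\xi,\tilde\xi)=N^{-1}\sum_i\xi_i'J_i\tilde\xi_i$. Let $\xi^1,\xi^2$ be independent draws from the law of $\xi$ given $\mathcal F$. By Lemma B.1, the inner product of the corresponding $i$-th marginal densities is $1+N^{-1}\xi_i^{1\prime}J_i\xi_i^2+o(N^{-1})$. The same expansion applies to the factors of $\bar p$. Hence
$$\int(p-\bar p)^2=\mathbb E\big\{e^{O(\xi^1,\xi^2)}-2e^{O(\xi^1,\bar\xi)}+e^{O(\bar\xi,\bar\xi)}\mid\mathcal F,f_t\big\}+o(1).$$

The three exponents are bounded. Their differences have conditional second moments at most $CN^{-2}\sum_{i,j}\|\operatorname{Cov}(\xi_i,\xi_j\mid\mathcal F)\|$. By Lemma B.2, the expectation of $\int(p-\bar p)^2$ therefore tends to zero, uniformly in $t$. Replacing $p$ by $\bar p$ thus changes the error matrix of the bounded estimator $\hat\theta_t$ by $o(1)$.

We now apply the inequality of Van Trees (1968). Suppose that the likelihood is smooth and positive, and that the prior is $C^1$, compactly supported and has finite information. Then every estimator has mean squared error matrix at least $(J_{\rm prior}+\mathbb EJ_{\rm data})^{-1}$, where the $J$'s are Fisher information matrices.

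Under $\bar p$, the data information is $\{1+O(N^{-1/2})\}\{\mathcal S_N(\bar\xi\bar\xi')\}_t$. Apply the inequality conditionally on $\mathcal F$. Then use convexity of the matrix inverse, and the bound $\mathbb E\bar\xi_i\bar\xi_i'\preceq\Gamma_{N,i}$ from conditional Jensen. This gives
$$I-\Gamma_{N,t}=\mathbb E(f_t-\hat\theta_t)(f_t-\hat\theta_t)'\succeq\{\kappa I+(\mathcal S_N\Gamma_N)_t\}^{-1}-o(1)I,$$
as required. ∎

**Proof of Theorem 2:** We have $\Gamma_{N,a}\preceq I=\Gamma^{(0)}_a$. The bound in Lemma B.3 is monotone and Lipschitz in $\Gamma_N$. Also, $\mathcal S_NM\to\mathcal SM$ uniformly for every continuous field $M$. By induction, for every fixed $j$,
$$\Gamma_{N,a}\preceq\Gamma_a^{(j)}+\{C_j(\kappa-1)+o(1)\}I,$$
where $C_j$ does not depend on the prior.

Let $\mathcal F$ contain all data, the pins and any randomization used by $\tilde F$. If $\tilde F$ has at most $\bar r$ columns, then
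$$\mathbb E(w'F'P_{\tilde F}Fw\mid\mathcal F)\le\|\mathbb E(Fw\mid\mathcal F)\|^2+\sqrt{\bar r}\,\|\operatorname{Cov}(Fw\mid\mathcal F)\|.$$
By Lemma B.2, the last term has expectation $o(T)$. The prior average of $\mathbb E\,w'R^2(\tilde F)w$ is therefore at most
$$\int w'\Gamma^{(j)}(g)w\,d\pi+C_j(\kappa-1)+o(1).$$
Choose $j$ large and then $\kappa$ close to one, so that this is at most $w'\bar\Gamma w+\varepsilon+o(1)$.

Under the prior, the limits in Assumption 1(d) hold in probability, and it suffices to check countably many test functions. Hence there are sets of parameter values, with prior probability tending to one, such that every sequence chosen from them satisfies Assumption 1(d). In each set, choose a value at which the accuracy is at most its average over that set. Since the accuracy is nonnegative, the chosen sequence satisfies the stated bound. ∎

## C Proof of Theorem 3

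For $S\succeq0$, put $\Phi(S)=I-(I+S)^{-1}$. Then
$$S/(1+\|S\|_{\rm op})\preceq\Phi(S)\preceq S. \tag{C.1}$$

(a) Suppose that $\varrho>1$, and let $M=M_+-M_-$ be a corresponding eigenfunction, split into its positive and negative parts. Since $\mathcal L$ preserves positivity, $\langle M_+,\mathcal LM_-\rangle\ge0$. Thus $M_++M_-$ also maximizes the Rayleigh quotient. We may therefore take $M\succeq0$, and $M=\mathcal LM/\varrho$ is continuous.

By (C.1), for small $\varepsilon>0$,
$$\Phi\{\mathcal S\Phi(\mathcal S(\varepsilon M))\}\succeq(1+C\varepsilon)^{-2}\varrho\,\varepsilon M\succeq\varepsilon M.$$
Since $\varepsilon M\preceq I$, monotonicity gives $\Gamma^{(2j)}\succeq\varepsilon M$ on $\mathcal G$ for all $j$. Hence $\bar\Gamma\ne0$.

Conversely, suppose that $\bar\Gamma\ne0$. On $\mathcal G$, we have $\Gamma=\Phi(J)$ with $J=\mathcal S\Gamma$, and $J\preceq\mathcal L\Gamma$ by (C.1). Therefore, in $L^2(\pi)$,
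$$\langle\Gamma,\mathcal L\Gamma\rangle\ge\langle\Phi(J),J\rangle>\langle\Phi(J),\Phi(J)\rangle=\langle\Gamma,\Gamma\rangle,$$
which gives $\varrho>1$.

(b) By (A.2), $\ker\Gamma(g)=\ker\bar\Gamma$ for every $g$. The same reasoning on the series side gives
$$\ker\Gamma(u)=\{y:B(\tau,u)y\in\ker\bar\Gamma\ \text{ for all }\tau\in\mathcal T\}.$$
Let $w\in\ker\bar\Gamma$ and $u\in\operatorname{supp}\nu$. By (A.2), $B(\tau',u)'w\in\ker\Gamma(u)$. Hence $B(\tau,u)B(\tau',u)'w\in\ker\bar\Gamma$.

The family of these matrices is closed under transposition, so the range of $\bar\Gamma$ is invariant as well. The last assertion follows from part (a). ∎
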